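# Sharp Rate Exponents for Dogleg and Subspace Trust Region Algorithms With Bounded Radii on Analytic Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shultz, Schnabel and Byrd showed that inexpensive dogleg steps have the same global convergence properties as the "optimal" trust region step. We determine how far this equivalence extends to rates of convergence when exact Hessians are used.

If the objective is analytic and the iterates are bounded, every algorithm satisfying their first condition has $f_k-f_*=O(k^{-1-\delta})$ for some $\delta>0$. Our main result is that the exponent 1 cannot be improved for dogleg steps. We construct polynomials on which, from an open set of starting points and for every admissible sequence of trust radii below a given bound, these steps converge at rates arbitrarily close to $1/k$, while the optimal step reduces $f$ to its minimum at a linear rate. This holds for the classical doglegs, for the indefinite doglegs with a shift of the order of the most negative eigenvalue or with an exact eigenvector, and for minimization over the span of $H^{-b}g,\dots,H^{a-1}g$ for any fixed $a,b\ge1$.

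Finally, we give a step using one factorization whose worst case exponent, for analytic functions and bounded iterates, is 2, the same as that of the optimal step.

## 1. Introduction

We study the rate at which trust region algorithms reduce the objective in the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is real analytic and its Hessian may be singular at the solutions.

Shultz, Schnabel and Byrd [1982], referred to below as SSB, give three conditions on the step. Together these yield first and second order stationary point convergence, and quadratic convergence to a nonsingular minimizer. The conditions hold for the optimal step, which minimizes the quadratic model over the whole trust region. They also hold for the indefinite dogleg steps of SSB, which search only a plane. That theory therefore does not say whether anything is lost by using the plane.

We show that the loss can be exponential. For each $m\ge2$ there are polynomials in three variables on which, with bounded trust radii, dogleg algorithms need on the order of $\epsilon^{-1+1/m}$ iterations to bring $f$ within $\epsilon$ of its minimum. The optimal step needs $O(\log(1/\epsilon))$. The starting points form an open set. The ratio of actual to predicted reduction tends to 1, so the usual test gives no warning.

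As $m\to\infty$ the exponent approaches the one that gradient steps already guarantee. Adding a fixed number of products and solves with the Hessian does not help, even though the subspace in our examples is then a hyperplane. What does help is adding $\|g\|$ to the shift of the matrix being factored, which raises the worst case exponent from 1 to 2.

The closest earlier result is that of Byrd, Schnabel and Shultz [1988], who show that on a single subproblem a plane may capture an arbitrarily small fraction of the optimal reduction. Here the loss recurs at every iteration on one polynomial, and we find its exact effect on the exponent. The slow examples of Cartis, Gould and Toint [2010] are built by interpolation and are slow for the optimal step too. Karimireddy, Stich and Jaggi [2018] give an example favoring trust regions over line searches. Rebjock and Boumal [2023] show that at non-isolated minimizers the optimal step has defects of its own.

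Among upper bounds, part I of Theorem 2.2 is a standard consequence of the Łojasiewicz inequality, in the manner of Attouch and Bolte [2009]. It is included because our examples match it. The exponent 2 is known for cubic regularization under that inequality (Zhou, Wang and Liang [2018]), and for trust region steps attaining a fixed fraction of the optimal reduction on convex functions (Sirotenko [2026]). Part II of Theorem 2.2 requires neither convexity nor a fraction of the optimal reduction.

Section 2 gives the algorithm and the upper bounds. Section 3 contains the main lower bound, and Section 4 treats the optimal step on the same examples. Section 5 presents the modified step.

Our notation is as follows.

- $\|\cdot\|$ is the Euclidean norm, and $[u_1,\dots,u_j]$ is the span of $u_1,\dots,u_j$.
- $g$ and $H$ are the gradient and Hessian of $f$, and a subscript $k$ denotes evaluation at $x_k$.
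- $\lambda_{\min}$ is the smallest eigenvalue of $H$.
- $c$ and $C$ are positive constants that may change from line to line.
- $A\asymp B$ means $cB\le A\le CB$.

## 2. Rates of Convergence of a General Trust Region Algorithm

Let $pred(p)=-g^Tp-\frac12p^THp$. At $x_k$, a step selection strategy supplies for each $\Delta>0$ a step $p_k(\Delta)$ of length at most $\Delta$. Put

$$pred_k(\Delta)=pred(p_k(\Delta)),\qquad \rho_k(\Delta)=\frac{f_k-f(x_k+p_k(\Delta))}{pred_k(\Delta)}.$$

The following is the schema of SSB with exact Hessians.

**Algorithm 2.1**

Given $\gamma,\eta_1,\eta_2\in(0,1)$, $x_1$ and $\Delta_0>0$, set $x_{k+1}=x_k+p_k(\Delta_k)$ for $k=1,2,\dots$, where $\Delta_k$ is any radius such that

a) $pred_k(\Delta_k)>0$ and $\rho_k(\Delta_k)\ge\eta_1$;

b) if $\Delta_k<\Delta_{k-1}$, then some $\Delta\le\Delta_k/\gamma$ has $\rho_k(\Delta)<\eta_2$ or, when $k\ge2$, $\rho_{k-1}(\Delta)<\eta_2$.

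The conditions of SSB on the step $p=p(\Delta)$ are these, with fixed positive constants.

**Condition #1.** $pred(p)\ge c_1\|g\|\min(\Delta,\sigma_1\|g\|/\|H\|)$.

**Condition #2.** $pred(p)\ge c_2(-\lambda_{\min})\Delta^2$.

**Condition #3.** If $H$ is positive definite and $\|H^{-1}g\|\le\Delta$, then $p=-H^{-1}g$.

By SSB Lemma 4.3, Condition #1 holds for any step that does as well as the best gradient step, which maximizes $pred$ over the multiples of $g$ in the trust region.

We add a fourth condition. For $g\ne0$ define

$$\omega=\max_{u\ne0}\frac{|g^Tu|}{\left(\|u\|^2+|u^THu|/\|g\|\right)^{1/2}},$$

and put $\omega=0$ if $g=0$. Thus $\omega\le\|g\|$, and $\omega$ measures the slope available in directions whose curvature is at most about $\|g\|$.

**Condition #4.** If $g\ne0$, then $pred(p)\ge c_4\,\omega\min(\Delta,\omega/\|g\|)$.

**Theorem 2.2**

Let $f$ be real analytic on $R^n$. Suppose Algorithm 2.1 generates an infinite bounded sequence $\{x_k\}$, and let $f_*=\lim f_k$.

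I. If Condition #1 holds, then $f_k-f_*=O(k^{-1-\delta})$ for some $\delta>0$.

II. If Conditions #1 and #4 hold, then $f_k-f_*=O(k^{-2-\delta})$ for some $\delta>0$.

The proof rests on the fact that the Łojasiewicz inequality remains true with $\|g\|$ replaced by $\omega$.

**Lemma 2.3**

Let $f$ be real analytic on $R^n$, let $K$ be a closed ball, and let $f_*\in R$. There are $\tau\in(0,\frac13)$ and $\epsilon_0>0$ such that

$$\omega(x)\ge(f(x)-f_*)^{1-\tau}\quad\text{whenever } x\in K \text{ and } 0<f(x)-f_*<\epsilon_0 .$$

**Proof:** We follow the curve selection proof of the Łojasiewicz inequality, differentiating once more. The restrictions of $f$, $g$ and $H$ to $K$ are globally subanalytic. We use three properties of this class (van den Dries [1986], van den Dries and Miller [1996]):

- It is closed under first order definitions.
- Every family of nonempty sets in the class has a selection in the class.
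- A bounded function of one variable $\epsilon$ in the class equals, for small $\epsilon>0$, a convergent power series in $\epsilon^{1/N}$ for some integer $N\ge1$.

Since $f(K)$ is an interval, we may assume that it contains $f_*+\epsilon$ for all small $\epsilon>0$. Let $\Phi(\epsilon)$ be the infimum of $\omega$ on $\{x\in K:f(x)=f_*+\epsilon\}$. Select a point $x(\epsilon)$ of this set, subanalytically in $\epsilon$, with $\omega(x(\epsilon))\le\Phi(\epsilon)+\epsilon$.

Put $u=\epsilon x'(\epsilon)$. Then $\|u\|=O(\epsilon^{1/N})$ for some $N$, and differentiating $f(x(\epsilon))=f_*+\epsilon$ gives $g^Tu=\epsilon$. In particular the series for $g(x(\epsilon))$ has a leading term $v\epsilon^\beta$ with $v\ne0$ and $0\le\beta<1$. Therefore

$$Hu=\epsilon\frac{d}{d\epsilon}g(x(\epsilon))=(\beta v+o(1))\epsilon^\beta,$$

so $\|Hu\|\le\|g\|$ for small $\epsilon$. It follows that $\|u\|^2+|u^THu|/\|g\|\le2\|u\|$, and hence

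$$\Phi(\epsilon)+\epsilon\ge\frac{\epsilon}{(2\|u\|)^{1/2}}\ge c\,\epsilon^{1-1/(2N)}.$$

Any positive $\tau<\min(\frac13,\frac1{2N})$ will do. ∎

**Proof of Theorem 2.2:** Let $K$ contain all points within distance 1 of an iterate. The numbers $\epsilon_k=f_k-f_*$ decrease strictly to 0. Put $s_k=\epsilon_k^{1-\tau}$. By Lemma 2.3 there is a $k_0$ such that $s_k\le1$ and $s_k\le\omega_k\le\|g_k\|$ for $k\ge k_0$.

Let $\theta=1$ in part I and $\theta=\frac12$ in part II. For $k\ge k_0$,

$$pred_k(\Delta)\ge c\,s_k\min(\Delta,s_k^\theta). \tag{2.1}$$

If $\|g_k\|\ge s_k^\theta$, as is always the case in part I, this follows from Condition #1. Otherwise it follows from Condition #4.

For $\Delta\le1$ the actual and predicted reductions differ by at most $C\Delta^3$. So by (2.1) there is a $c'\in(0,1)$ such that $\rho_k(\Delta)\ge\eta_2$ for all $\Delta\le c's_k^\theta$. Since $s_{k-1}\ge s_k$, requirement b) gives

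$$\Delta_k\ge\min(\Delta_{k-1},\gamma c's_k^\theta)\qquad(k>k_0),$$

and by induction $\Delta_k\ge cs_k^\theta$. Requirement a) and (2.1) now give

$$\epsilon_k-\epsilon_{k+1}\ge c\,\epsilon_k^{1+\vartheta},\qquad \vartheta=(1+\theta)(1-\tau)-1\in(0,\theta).$$

By convexity, $\epsilon_{k+1}^{-\vartheta}\ge\epsilon_k^{-\vartheta}+c\vartheta$. Thus $\epsilon_k=O(k^{-1/\vartheta})$, where $1/\vartheta>1/\theta$. ∎

## 3. Some Step Selection Strategies With the Slowest Possible Exponent

Fix integers $m\ge2$ and $a,b\ge1$, and let $n=a+b+1$. Write $x=(t,y_1,\dots,y_a,z_1,\dots,z_b)$, and abbreviate $y_1$ to $y$. Our examples are

$$f(x)=\frac{t^{2m}}{2m}+\frac12\sum_{i=1}^a i\,y_i^2+y^4\sum_{j=1}^b\phi(jy^3z_j), \tag{3.1}$$

where $\phi$ is one of

$$\phi_+(u)=\tfrac12(1+u)^2,\qquad \phi_-(u)=\tfrac12(1+u-u^2)^2 .$$

Note that $\phi_\pm'(0)=1$ and $\phi_\pm''(0)=\pm1$. The polynomial $f$ is a sum of squares, and it attains its minimum value 0 where $t$ and all the $y_i$ vanish.

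The last term of (3.1) contributes almost nothing to the model. However, its curvature in $z$ is so much smaller than its slope that the Newton direction points almost exactly along $z$. In the remaining variables a dogleg then behaves like steepest descent and zigzags. The zigzag reverses the sign of $y$, and with it the slope in $z$, so the situation repeats.

We consider four strategies, each paired with a version of (3.1).

**A. Dogleg steps** ($\phi_+$, $a=b=1$). The step is a nonnegative combination of $-g$ and $-H^{-1}g$, has length $\min(\Delta,\|H^{-1}g\|)$, and does at least as well as the best gradient step. This includes the steps of Powell [1970] and of Dennis and Mei [1979].

**B. Subspace steps** ($\phi_+$, any $a,b$). The step maximizes $pred$ over the part of the trust region lying in

$$[H^{-b}g,\dots,H^{-1}g,\ g,\ Hg,\dots,H^{a-1}g].$$

For $a=b=1$ this is two-dimensional subspace minimization. Al Daas and Gould [2025] use such subspaces with growing dimension, whereas here $a$ and $b$ are fixed.

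**C. The indefinite dogleg, SSB Algorithm 5.3** ($\phi_-$, $a=b=1$). Let $r=-(H+\alpha I)^{-1}g$, where $|\lambda_{\min}|<\alpha\le c_0|\lambda_{\min}|$ for a fixed $c_0>1$. If $\|r\|\ge\Delta$, the step maximizes $pred$ on the circle of radius $\Delta$ in $[g,r]$. The case $\|r\|<\Delta$ will not arise.

**D. The simple indefinite dogleg, SSB Algorithm 5.4** ($\phi_-$, $a=b=1$). The step maximizes $pred$ on the circle of radius $\Delta$ in $[g,q]$, where $q$ is an eigenvector for $\lambda_{\min}$.

**Theorem 3.1**

Fix the constants of Algorithm 2.1, a bound $\bar\Delta\ge\Delta_0$, and one of the strategies A–D with its polynomial (3.1). There is an open set $U$, with the origin in its closure, such that every run with $x_1\in U$ and all $\Delta_k\le\bar\Delta$ has the following properties.

I. The iterates are bounded, and $\rho_k(\Delta_k)\to1$. Every $H_k$ is positive definite for A and B, and indefinite for C and D.

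II. $f_k\asymp k^{-m/(m-1)}$.

Moreover, every nondecreasing sequence of radii in $[\Delta_0,\bar\Delta]$ gives such a run.

Since $m$ is arbitrary, the exponent 1 in Theorem 2.2 is best possible for each of these strategies.

We first describe the region in which the iterates will stay. Put

$$s=t^{2m-1},\qquad h=(2m-1)t^{2m-2},\qquad \Delta'=\bar\Delta/\gamma .$$

For the nodes $(l_0,l_1,\dots,l_a)=(h,1,\dots,a)$ let $w_i=1/\prod_{j\ne i}(l_i-l_j)$. For small $h$ these are smooth nonzero functions of $h$, the sign of $w_0$ is $(-1)^a$, and

$$w_i/w_0=(-1)^i\binom ai+O(h). \tag{3.2}$$

For $1\le i\le a$ define $\xi_i=(iy_i/s)\,|w_0/w_i|^{1/2}$, and let

$$\Omega=\{x:\ 0<t<\bar t,\ \ \tfrac12\le|\xi_i|\le2\text{ for all }i,\ \ \|z\|\le\bar\Delta+2\},$$

$$U=\{x:\ 0<t<\bar t,\ \ \tfrac34<|\xi_i|<\tfrac43\text{ for all }i,\ \ \|z\|<1\}.$$

Implied constants may depend on all the fixed data, but not on $x\in\Omega$, on $\Delta$, or on $\bar t$, which we take sufficiently small. In $\Omega$ we have $|y_i|\asymp s$ and $s\le h\le\frac12$.

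**Lemma 3.2**

For $x\in\Omega$, the matrix $H$ has orthonormal eigenvectors $v_0,\dots,v_{a+b}$ whose eigenvalues $\lambda_i$ and gradient components $\hat g_i=v_i^Tg$ satisfy

$$\lambda_0=h,\qquad \hat g_0=s,$$

$$\lambda_i=i+O(s^2),\qquad \hat g_i=iy_i(1+O(s^2))\qquad(1\le i\le a),$$

$$\lambda_{a+j}=\pm j^2y^{10}(1+O(s^2)),\qquad \hat g_{a+j}=-6jy^7(1+O(s^2))\qquad(1\le j\le b).$$

The sign is that of $\phi_\pm$. The vector $v_0$ is the coordinate vector of $t$, the vector $v_i$ is within $O(s^6)$ of that of $y_i$, and $v_{a+j}$ is within $O(s^2)$ of that of $z_j$.

**Proof:** The variables $t,y_2,\dots,y_a$ separate, so only the $(y,z)$ block needs attention. In this block $f_y=y(1+O(s^2))$ and $f_{yy}=1+O(s^2)$, and the matrix $f_{zz}$ is diagonal. Up to factors $1+O(s^3)$,

$$f_{z_j}=jy^7,\qquad f_{yz_j}=7jy^6,\qquad f_{z_jz_j}=\pm j^2y^{10}.$$

For $|\lambda|\le\frac12$, eliminating $y$ from this block minus $\lambda I$ leaves the Schur complement $f_{zz}-\lambda I+O(s^{12})$. The diagonal entries of $f_{zz}$ are at least $cs^{10}$ apart. By the law of inertia, there is one eigenvalue within $O(s^{12})$ of each of them.

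The $z$ part $v_z$ of the $j$-th such eigenvector is a null vector of the Schur complement. So, with a suitable sign, it is the $j$-th coordinate vector up to $O(s^2)$. The $y$ part is

$$-f_{yz}v_z/(f_{yy}-\lambda_{a+j})=-7jy^6(1+O(s^2)).$$

Hence $\hat g_{a+j}=jy^7-7jy^7+O(s^9)$.

The trace shows that the remaining eigenvalue is $1+O(s^2)$. The $z$ rows of the eigenvalue equation show that its eigenvector has $z$ part $O(s^6)$. ∎

The next lemma describes one iteration. A superscript $+$ refers to the point $x+p(\Delta)$.

**Lemma 3.3**

For each of A–D there is a fixed unit vector $d\in R^b$ such that the following hold for $x\in\Omega$.

i) If $0<\Delta\le\Delta'$, then $\rho(\Delta)=1+O(s)$.

ii) If $\Delta_0\le\Delta\le\Delta'$, then

$$t-t^+\asymp s,\qquad \xi_i^+=\frac{(-1)^i}{\xi_i}(1+O(s)),\qquad z^+-z=\mathrm{sgn}(y)\,\Delta\,d+O(s).$$

**Proof:** By Lemma 3.2, the Newton step in A and the vector $r$ in C have length at least $cs^{-3}>\Delta'$. In C and D we maximize for now over the disc instead of the circle. Step 4 shows that this makes no difference. We write $p_i=v_i^Tp$.

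*Step 1: the subspace.* Put $\alpha=0$ in A and B, and $\alpha=-\lambda_{\min}$ in D. In all four cases $0\le\alpha=O(s^{10})$.

The eigenvalues are distinct and no $\hat g_i$ vanishes, so the subspace $S$ searched by the strategy has dimension $n-1$. Its normal has components

$$\nu_i=\frac{(\lambda_i+\alpha)^b}{\hat g_i\prod_{j\ne i}(\lambda_i-\lambda_j)},\qquad 0\le i\le a+b. \tag{3.3}$$

To see this, recall that $\sum_iP(\lambda_i)/\prod_{j\ne i}(\lambda_i-\lambda_j)=0$ for every polynomial $P$ of degree at most $n-2$. In A, B and C the subspace consists of the vectors $P(H)(H+\alpha I)^{-b}g$ for such $P$. In D the same identity shows that $\nu$ is orthogonal to $g$, and $\nu_2=0$ shows that it is orthogonal to $q$.

Lemma 3.2 and (3.3) give

$$\nu_i=\frac{w_i}{\hat g_i}(1+O(s^2))\quad(0\le i\le a),\qquad \nu_{a+j}=O(s^3/h)=O(s^2). \tag{3.4}$$

In particular $|\nu_i|\asymp1/s$ for $i\le a$.

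*Step 2: the first $a+1$ components of the step.* Let $S'=S\cap[v_0,\dots,v_a]$. By (3.4), vectors $p\in S'$ satisfy $|p_0|\le C\|(p_1,\dots,p_a)\|$. So $H$ is uniformly positive definite on $S'$. Let $\bar p$ maximize $pred$ on $S'$. Then $\|\bar p\|=O(s)$.

Write the step as $p=p'+p''$, where $p'$ is its projection on $[v_0,\dots,v_a]$. Since $p\in S$ and $\|p\|\le\Delta'$, (3.4) shows that $p'$ is within $O(s^3)$ of some $p^\circ\in S'$. The part $p''$ contributes $O(s^7)$ to $pred$, so

$$pred(p)=pred(p^\circ)+O(s^4+s^3\|p^\circ\|).$$

Now $pred(p)\ge0$, while $pred(p^\circ)\le Cs\|p^\circ\|-c\|p^\circ\|^2$. Therefore

$$\|p'\|=O(s)\qquad\text{for all }\Delta\le\Delta'. \tag{3.5}$$

Let $\Delta\ge\Delta_0$, so that $\bar p$ is inside the trust region. In B, C and D we have $pred(p)\ge pred(\bar p)$.

In A, the subspace $S'$ is a line. The vector $g\in S$ has length $\asymp s$ and lies within $O(s^7)$ of this line. So $\bar p$ is within $O(s^7)$ of a multiple of $g$, and comparison with the best gradient step gives $pred(p)\ge pred(\bar p)-O(s^4)$.

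In every case, then, $pred(p^\circ)\ge pred(\bar p)-O(s^4)$. Uniform positive definiteness on $S'$ yields

$$p'=\bar p+O(s^2). \tag{3.6}$$

*Step 3: the zigzag.* By the optimality of $\bar p$ there is a $\kappa$ with

$$\hat g_i+\lambda_i\bar p_i=\kappa\nu_i,\qquad 0\le i\le a. \tag{3.7}$$

Taking $i=0$ gives $\kappa\nu_0=s(1+O(h))$, so $\kappa w_0\asymp s^2$. Since $\sum_{i\le a}\nu_i\bar p_i=0$, we also have

$$\kappa\nu_0\bar p_0=-\sum_{i=1}^a\frac{(\kappa\nu_i)^2}{\lambda_i}+\kappa\sum_{i=1}^a\frac{\nu_i\hat g_i}{\lambda_i}.$$

By (3.2) and (3.4), the last term equals

$$\kappa w_0\Big(\sum_{i=1}^a\frac{(-1)^i}{i}\binom ai+O(h)\Big)=-\kappa w_0\Big(1+\frac12+\dots+\frac1a+O(h)\Big).$$

Thus $-\bar p_0\asymp s$, and (3.6) gives $t-t^+\asymp s$.

Next, by (3.6), (3.7) and Lemma 3.2,

$$s^+=s+hp_0+O(s^2)=\kappa\nu_0+O(s^2),\qquad iy_i^+=\kappa\nu_i+O(s^2).$$

Each $\kappa\nu_i$ here has magnitude $\asymp s$. Hence

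$$\frac{iy_i^+}{s^+}=\frac{w_i}{w_0}\,\frac{s}{iy_i}\,(1+O(s)).$$

Since $h^+-h=O(s)$, the weights $w_i$ change by factors $1+O(s)$. This proves the formula for $\xi_i^+$.

*Step 4: the motion in $z$.* We continue to assume $\Delta_0\le\Delta\le\Delta'$. By (3.5) and Lemma 3.2, it is enough to show that $\|p\|=\Delta$ and that the unit vector along $(p_{a+1},\dots,p_{a+b})$ is $\mathrm{sgn}(y)\,d+O(s)$.

In A the length is $\Delta$ by definition. The component $p_2$ has the sign of $-\hat g_2$, which is that of $y$, so $d=1$.

In B, C and D there are multipliers $\zeta\ge0$ and $\tilde\kappa$ such that $\zeta(\Delta-\|p\|)=0$ and

$$(\lambda_i+\zeta)p_i=\tilde\kappa\nu_i-\hat g_i,\qquad 0\le i\le a+b. \tag{3.8}$$

Multiplying by $p_i$, summing, and using (3.5) gives $\zeta\Delta^2=O(s^2)$. The equation for $i=0$ then gives $\tilde\kappa\nu_0=s(1+O(h))$. So $(-1)^a\tilde\kappa\asymp s^2$.

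In B, (3.3) and Lemma 3.2 give $\nu_{a+j}=K_j(y^3/h)(1+O(s^2))$, where the $K_j$ are nonzero constants. Thus $|\tilde\kappa\nu_{a+j}|\ge cs^5$, and

$$(\lambda_{a+j}+\zeta)p_{a+j}=\tilde\kappa K_j\frac{y^3}{h}(1+O(s^2)).$$

Since $\|p\|\le\Delta'$ and $\lambda_{a+j}=O(s^{10})$, it follows that $\zeta\ge cs^5$. Therefore $\|p\|=\Delta$ and $\lambda_{a+j}+\zeta=\zeta(1+O(s^5))$. We may take $d$ to be the unit vector along $(-1)^a(K_1,\dots,K_b)$.

In C and D we have $\tilde\kappa<0$, and by (3.3) the component $\nu_2$ is zero or has the sign of $\hat g_2$. So the right side of (3.8) for $i=2$ has the sign of $y$ and magnitude at least $cs^7$. Since $\lambda_2=O(s^{10})$, this forces $\zeta\ge cs^7$ and $\lambda_2+\zeta>0$. Hence $\|p\|=\Delta$ and $p_2$ has the sign of $y$, so again $d=1$.

An interior maximizer for any smaller radius would maximize the quadratic $pred$ on all of $S$. It would then be an interior maximizer for the radius $\Delta'$, which we have excluded. So the disc and the circle give the same steps for every $\Delta\le\Delta'$.

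*Step 5: the ratio.* Let $0<\Delta\le\Delta'$. By (3.5) and Lemma 3.2, the step changes $(t,y_1,\dots,y_a)$ by $O(\min(\Delta,s))$. Along the step all third derivatives of $f$ are bounded, and those involving $z$ are $O(s^5)$. So the actual and predicted reductions differ by

$$O\big(\min(\Delta,s)^3+s^5\Delta^3\big)=O\big(s^2\min(\Delta,s)\big).$$

Condition #1 gives $pred(p)\ge cs\min(\Delta,s)$, and i) follows. ∎

**Proof of Theorem 3.1:** Take $\bar t$ so small that Lemma 3.3 i) gives $\rho(\Delta)>\max(\eta_1,\eta_2)$ throughout $\Omega$ for all $\Delta\le\Delta'$. We show by induction that the iterates stay in $\Omega$.

Suppose $x_1,\dots,x_k\in\Omega$. Requirement a) holds automatically at these points, and requirement b) holds exactly when

$$\Delta_0\le\Delta_1\le\dots\le\Delta_k .$$

So Lemma 3.3 ii) applies to the first $k$ steps. It gives $0<t_{k+1}<t_k$ and $\sum_{l\le k}s_l\le C\bar t$.

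Each step changes $\big|\log|\xi_i|\big|$ by $O(s_l)$. Hence at $x_{k+1}$,

$$\big|\log|\xi_i|\big|\le\log\tfrac43+C\bar t\le\log2 .$$

The sign of $y$ alternates. An alternating sum of nondecreasing positive numbers is at most its last term in magnitude, so

$$\|z_{k+1}\|\le1+\Big|\sum_{l\le k}(-1)^l\Delta_l\Big|+C\bar t\le\bar\Delta+2,$$

where $z_{k+1}$ denotes the $z$ part of $x_{k+1}$. Thus $x_{k+1}\in\Omega$.

We now have $t_k-t_{k+1}\asymp t_k^{2m-1}$ for all $k$. Therefore $t_{k+1}^{2-2m}-t_k^{2-2m}\asymp1$, and $t_k\asymp k^{-1/(2m-2)}$ with constants depending on $x_1$. In $\Omega$ we have $f=t^{2m}/(2m)+O(s^2)\asymp t^{2m}$, which proves II. The remaining assertions of I follow from Lemmas 3.2 and 3.3. ∎

The bound $\bar\Delta$ may be arbitrarily large, and only $U$ depends on it, not $f$. The theorem thus covers algorithms that never increase the radius, which SSB explicitly permit, and algorithms with a maximum radius, such as Algorithm 4.1 of Nocedal and Wright [2006]. It says nothing about radii that grow without bound. The iterates approach the set of minimizers, but $z$ keeps oscillating.

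SSB assume that $H$ is bounded on $R^n$. This can be arranged by smoothly altering $f$ outside a large ball, which does not affect these runs.

## 4. The Optimal Step on the Same Examples

We now show that the slow convergence is caused by the restriction to a subspace. We use the following characterization (Sorensen [1982]). For an optimal step $p$ there is a $\zeta\ge0$ such that $H+\zeta I$ is positive semi-definite,

$$(H+\zeta I)p=-g,\qquad \zeta(\Delta-\|p\|)=0. \tag{4.1}$$

It follows that $pred(p)\ge\frac12\zeta\Delta^2$.

**Theorem 4.1**

Let $f$ be any of the polynomials (3.1), and let the number $\bar t$ defining $U$ be sufficiently small. Then every run of Algorithm 2.1 with optimal steps, with $x_1\in U$ and all $\Delta_k\le\bar\Delta$, satisfies $f_k=O(e^{-k})$.

**Proof:** Let $Y=\|(y_1,\dots,y_a)\|$. For a suitable constant $M$, the set $U$ lies in the region

$$0<t<\bar t,\qquad Y\le Ms,\qquad Y(\|z\|+\Delta')\le1. \tag{4.2}$$

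Let $x$ satisfy (4.2), and let $\Delta\le\Delta'$. The last term $F$ of (3.1) is a combination of monomials $y^{4+3l}z_j^l$. Consider points whose $y$ coordinate is at most $3Y$ in magnitude and whose $z$ part is within $\Delta'$ of that of $x$. At these points

$$F_y=O(Y^3),\qquad F_{yy}=O(Y^2),\qquad F_{yyy}=O(Y),$$

and all derivatives of order at most three that involve $z$ are $O(Y^5)$.

In the original coordinates, (4.1) therefore gives

$$p_t=-\frac{s}{h+\zeta},\qquad (i+\zeta+O(Y^2))\,p_{y_i}=-iy_i+O(Y^3). \tag{4.3}$$

So $-t/(2m-1)\le p_t<0$, and the step moves $(y_1,\dots,y_a)$ by at most $\min(\Delta,2Y)$.

The term $t^{2m}/(2m)$ decreases at least as much as predicted, because its third derivative is positive and $p_t<0$. The error in the model of $F$ is $O(Y^3\min(\Delta,Y))$, while Condition #1 gives $pred(p)\ge cY\min(\Delta,Y)$. Hence $\rho(\Delta)\ge1-CY^2$, and this also holds when $Y=0$. As long as the iterates satisfy (4.2), requirement b) thus forces $\Delta_k\ge\Delta_0$.

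For $\Delta_0\le\Delta\le\Delta'$ we have

$$\tfrac12\zeta\Delta_0^2\le pred(p)\le\frac{s^2}{2h}+O(Y^2)=O(t^{2m}),$$

so $\zeta=O(t^2h)$. For small $\bar t$, (4.3) then gives

$$\Big(1-\frac1{2m-1}\Big)t\le t^+\le\Big(1-\frac1{2m}\Big)t,\qquad Y^+\le\frac Y4 .$$

The first inequality implies $s^+\ge s/4$, and $\|z\|+\Delta'$ at most doubles. So (4.2) is preserved. Finally,

$$f_k=O(t_k^{2m})=O\Big(\big(1-\tfrac1{2m}\big)^{2mk}\Big)=O(e^{-k}).\qquad∎$$

## 5. A Step With One Factorization and a Better Exponent

SSB Lemma 4.5 allows any shift between $|\lambda_{\min}|$ and a multiple of $\|H\|$, since global convergence is insensitive to this choice. We now show that one particular choice, applied also when $H$ is positive definite, rules out bounded runs as slow as those of Theorem 3.1 with $m\ge2$. Shifts of this form were used in a line search method by Ueda and Yamashita [2010].

**Algorithm 5.1 Shifted Subspace Step**

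Fix $\beta_1\in(0,1]$ and $\beta_2\ge2$, and let $\ell=\max(0,-\lambda_{\min})$.

a) Choose $\alpha$ with $2\ell+\|g\|\le\alpha\le\beta_2(\ell+\|g\|)$. Let $r=-(H+\alpha I)^{-1}g$, with $r=0$ if $g=0$.

b) If $\ell>0$, choose a unit vector $q$ with $q^THq\le-\beta_1\ell$. Otherwise let $q=0$.

c) Let $p(\Delta)$ maximize $pred$ over the part of the trust region lying in a subspace that contains $g$, $r$ and $q$.

With the subspace $[g,r,q]$, one factorization serves for all trial radii, given eigenvalue and eigenvector estimates of the kind SSB use. Including the Newton direction when $H$ is positive definite gives Condition #3 as well, at the cost of a second factorization. With the subspace $R^n$ we obtain the optimal step.

**Lemma 5.2**

Algorithm 5.1 satisfies Conditions #1, #2 and #4.

**Proof:** Condition #1 holds because the subspace contains $g$. Comparison with $\pm\Delta q$ gives

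$$pred(p)\ge\tfrac12\beta_1\ell\Delta^2, \tag{5.1}$$

which is Condition #2.

Now let $g\ne0$. Put $A=H+\alpha I$ and $D=g^TA^{-1}g=r^TAr$. The eigenvalues of $A$ are at least $\alpha/2$, so $\|r\|^2\le2D/\alpha$. Since $\alpha\ge\|g\|$, every $u$ satisfies

$$(g^Tu)^2\le D\,u^TAu\le\alpha D\big(\|u\|^2+|u^THu|/\|g\|\big).$$

Thus $\omega^2\le\alpha D$. Also $pred(\theta r)\ge\theta D/2$ for $0\le\theta\le1$.

If $\|r\|\ge\Delta$, we take $\theta=\Delta/\|r\|$ and obtain

$$pred(p)\ge\frac{\Delta D}{2\|r\|}\ge\frac\Delta2\Big(\frac{\alpha D}2\Big)^{1/2}\ge\frac{\omega\Delta}3 .$$

If $\|r\|<\Delta$, then $pred(p)\ge D/2\ge\omega^2/(2\alpha)$. When $\ell\le\|g\|$, this is at least $\omega^2/(4\beta_2\|g\|)$. When $\ell>\|g\|$, we have $\alpha\le2\beta_2\ell$, and the geometric mean of this bound and (5.1) gives

$$pred(p)\ge\Big(\frac{\beta_1}{8\beta_2}\Big)^{1/2}\omega\Delta .$$

Condition #4 holds in each case. ∎

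**Theorem 5.3**

Let Algorithm 2.1 use Algorithm 5.1, which includes the optimal step as a special case.

I. If $f$ is real analytic and the iterates form an infinite bounded sequence, then $f_k-f_*=O(k^{-2-\delta})$ for some $\delta>0$.

II. For every $m\ge3$ there are a polynomial in two variables that is bounded below, a starting point, a rule for breaking ties between maximizers of $pred$, and an admissible bounded sequence of radii, such that the iterates converge and $f_k-f_*\asymp k^{-2m/(m-2)}$.

**Proof of I:** This follows from Lemma 5.2 and Theorem 2.2.

**Proof of II:** Let

$$f(t,z)=t^{2m}-\tfrac12t^mz^2+z^3+z^4 .$$

This is bounded below, since $t^{2m}-\frac12t^mz^2+\frac12z^4\ge0$. At $(t,0)$, with $t>0$ small, we have $g=(s,0)$ and $H=\mathrm{diag}(h,-t^m)$, where now

$$s=2mt^{2m-1},\qquad h=2m(2m-1)t^{2m-2}.$$

The vectors $g$ and $q$ span $R^2$, so the step is optimal. Put $R=s/(h+t^m)\asymp t^{m-1}$. By (4.1), the step is $(-\Delta,0)$ if $\Delta<R$, and $(-R,\pm(\Delta^2-R^2)^{1/2})$ if $\Delta>R$. We break the tie by taking the plus sign.

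Choose $\Delta_k=\gamma^{1/2}R_k$. The iterates then stay on the $t$ axis. Since $R/t\to0$ as $t\to0$, requirement a) holds when $t_1$ is small.

The step for the radius $\Delta_k/\gamma$ has $z\asymp t^{m-1}$. It changes $f$ by at least $z^3-O(t^{3m-2})$, which is positive. So $\rho_k(\Delta_k/\gamma)<0$, and requirement b) holds.

Hence $t_k-t_{k+1}\asymp t_k^{m-1}$, which gives $t_k\asymp k^{-1/(m-2)}$. Therefore $f_*=0$ and $f_k=t_k^{2m}\asymp k^{-2m/(m-2)}$. ∎

Unlike Theorem 3.1, part II uses special starting points and the freedom that Algorithm 2.1 leaves in choosing the radii, and its limit is not a minimizer. A particular radius rule might therefore have a better exponent. Over all bounded runs of the schema on analytic functions, however, the worst case exponent is exactly 1 for strategies A–D, and exactly 2 for both the shifted step and the optimal step.

Finally, we note that the zigzag in Step 3 of Lemma 3.3 is a perturbed form of the period two behavior found on quadratics by Akaike [1959] for steepest descent and by Forsythe [1968] for its Krylov subspace generalization. The role of the variables $z$ is to keep the second order directions from interrupting it.
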